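# Atomless mixed Nash equilibria in random Hölder games, and a smoothness threshold for sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instance-wise rates for entropy regularization and for particle methods in continuous zero-sum games assume a finitely supported mixed Nash equilibrium (MNE). We ask when this assumption holds for a random payoff on a product of two tori, given by a fixed $C^2$ function plus a Matérn Gaussian field of smoothness $s$. The MNE is almost surely unique. For $0<s<1$, the range of Hölder payoffs, we prove that almost surely neither optimal strategy has an atom. For $1\le s<2$, almost surely both strategies have infinite support and at least one has a nonzero atomless part. These conclusions hold in all dimensions and for every positive noise amplitude. For $s>2$, the MNE is finitely supported and non-degenerate with positive probability. Sparse equilibria therefore have a threshold at $s=2$. The critical case itself is left open.

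## 1 INTRODUCTION

Every zero-sum game with compact strategy sets and a continuous payoff has a mixed Nash equilibrium (MNE) [9]. The existence theorem gives no information on the shape of the equilibrium, and the accuracy of numerical methods depends on that shape. Particle methods have been shown to converge exponentially, from a suitable initialization, when the MNE is finitely supported and non-degenerate [18]. Under the same kind of assumption, Nguyen et al. [15] study the quantal response equilibrium (QRE) at inverse temperature $\beta$ by Laplace's method, and obtain a duality gap of order $1/\beta$. For Hölder payoffs they give worst-case bounds only. They identify finite support as the real restriction in their instance-wise analysis, and point out how little is known about the structure of continuous equilibria.

This leaves a basic question. What does the equilibrium of a typical Hölder game look like?

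The analysis of [15] reduces the game to two single-player Gibbs problems, and the single-player picture suggests a sparse answer. A Gaussian random potential has exactly one minimizer, however rough it is [13]. Its Gibbs measure therefore concentrates at one point. One might expect a random game to produce finitely many such wells. We show that it does not. For the standard Gaussian model of a Hölder function, each equilibrium potential has uncountably many minimizers, and no action is played with positive probability.

**Contributions.** We consider payoffs $\ell=\ell_0+\eta G$ on $\mathbb T^{d_x}\times\mathbb T^{d_y}$. Here $\ell_0$ is any $C^2$ function, $\eta>0$, and $G$ is a Matérn field of smoothness $s$. Theorem 1 covers three regimes.

- **Hölder payoffs, $0<s<1$** (Sections 5 and 6). Almost surely, both optimal strategies are atomless. Consequently the QRE does not concentrate in finitely many wells.
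- **Differentiability below $C^2$, $1\le s<2$** (Section 6). Almost surely, both optimal strategies have infinite support, and they are not both purely atomic.
- **Smooth payoffs, $s>2$** (Section 7). The MNE is sparse and non-degenerate with positive probability. If $\ell_0$ has a unique MNE of this kind, the probability tends to one as $\eta\to0$.

For example, take a strongly convex-concave saddle point that is a global pure equilibrium. Arbitrarily small Matérn-$1/2$ noise turns it into a pair of atomless strategies. Matérn-$3/2$ noise also destroys sparsity. Small Matérn-$5/2$ noise preserves sparsity with high probability.

Our results concern the structure of the equilibrium. We do not determine the rate of the duality gap for these random games.

## 2 RELATED WORKS

**Structure of continuous equilibria.** Separable games have finitely supported equilibria [12, 17], and so do bell-shaped games [12]. In the other direction, Glicksberg and Gross [10] constructed continuous games with prescribed unique solutions, and Gross found a rational payoff whose solution is the Cantor distribution (see [12]). Those payoffs are built around the desired solution. To our knowledge, neither atomlessness nor a smoothness threshold has been established for a Gaussian model of continuous payoffs.

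**Random games.** In square matrix games with independent Gaussian entries, the support contains a positive fraction of the actions [2, 11]. Brandl [5] found the exact law of the support for symmetric games. Recent work determines the order of the value [7] and the fluctuations of the value and the support [19]. These results use independence between entries. A continuous payoff has strongly correlated neighboring entries, so they do not apply. Gaussian processes are also used as priors on unknown payoffs [16], and Matérn kernels are a standard choice of prior [4].

**Techniques.** The uniqueness argument is a variant of the one for Gaussian maxima [13]. Bounding a persistence probability by counting maximizers is an idea of Molchan [14]. The use of Cameron–Martin shifts to absorb a drift in such probabilities appears in Aurzada and Dereich [1]. Section 6 adapts the finite-energy surgery of Burton and Keane [6], with scales in place of lattice sites. The main new steps are the argument of Section 5 and the control, in Section 6, of the opponent's response to a local surgery.

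## 3 PROBLEM SETTING AND STATEMENT

### 3.1 PROBLEM SETTING

**Games.** Let $\mathcal X=\mathbb T^{d_x}$ and $\mathcal Y=\mathbb T^{d_y}$, with $d_x,d_y\ge1$ and $D=d_x+d_y$. Player 1 minimizes $\ell(\mu,\nu)=\iint\ell\,d\mu\,d\nu$, and Player 2 maximizes it. Let $v$ be the value. A strategy $\mu'$ is *$\theta$-optimal* if $\max_y\ell(\mu',y)\le v+\theta$. A strategy $\nu'$ is $\theta$-optimal if $\min_x\ell(x,\nu')\ge v-\theta$.

An MNE is a pair $(\mu,\nu)$ of $0$-optimal strategies. Its potentials $V=\ell(\cdot,\nu)$ and $U=\ell(\mu,\cdot)$ satisfy
$$\operatorname{supp}\mu\subset\arg\min V,\qquad \operatorname{supp}\nu\subset\arg\max U.$$
For a $C^2$ payoff, the MNE is *sparse and non-degenerate* if these inclusions are equalities of finite sets, and the Hessians of $V$ and $-U$ are positive definite on them [15, 18].

The duality gap is $\mathrm{NI}(\mu',\nu')=\max_y\ell(\mu',y)-\min_x\ell(x,\nu')$. The QRE is the unique pair with $\mu_\beta\propto e^{-\beta\ell(x,\nu_\beta)}dx$ and $\nu_\beta\propto e^{\beta\ell(\mu_\beta,y)}dy$.

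**Random payoffs.** Fix $s,\kappa>0$ and put $t=s+D/2$. The Matérn field $G$ is the centered stationary Gaussian field on $\mathbb T^D$ with covariance
$$\Gamma(z)=\sum_{n\in\mathbb Z^D}(\kappa^2+4\pi^2|n|^2)^{-t}\cos(2\pi n\cdot z).$$
Its paths belong to $C^{s'}$ for every $s'<s$. Its Cameron–Martin space is the Sobolev space $\mathcal H=H^t(\mathbb T^D)$. The payoff is $\ell=\ell_0+\eta G$, with $\ell_0\in C^2$ deterministic and $\eta>0$.

### 3.2 PROBLEM STATEMENT

**Theorem 1.** *The game $\ell$ almost surely has a unique MNE $(\mu,\nu)$.*

*(a) If $0<s<1$, then almost surely both $\mu$ and $\nu$ are atomless.*

*(b) If $1\le s<2$, then almost surely both have infinite support, and at least one is not purely atomic.*

*(c) If $s>2$, the MNE is sparse and non-degenerate with positive probability. If $\ell_0$ has a unique MNE that is sparse and non-degenerate, this probability tends to $1$ as $\eta\to0$.*

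**Corollary 2.** *Almost surely the QRE converges weakly to $(\mu,\nu)$. If $s<1$, then almost surely*
$$\lim_{\rho\to0}\ \limsup_{\beta\to\infty}\ \sup_{x,y}\ \big[\mu_\beta(B(x,\rho))+\nu_\beta(B(y,\rho))\big]=0.$$
*If $s<2$, then almost surely, for every $n$, the duality gap is bounded away from zero over pairs in which some player uses at most $n$ actions.*

*Proof.* The duality gap of the QRE tends to zero [8, 15], so every accumulation point is the unique MNE. The display follows from (a) and the portmanteau theorem. The pairs in the last statement form a weakly compact set that excludes the MNE, and NI is continuous. □

## 4 REDUCTION TO TYPICAL SCALES

The location of an atom depends on the noise, so the field near it need not look like an unconditioned sample. This section shows that it is still of typical size at most scales. Proofs are in Appendix A.

**Lemma 3 (Uniqueness).** *The MNE is almost surely unique. On this event, $\theta$-optimal strategies converge weakly to the optimal ones as $\theta\to0$.*

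In Sections 4–6 we assume $0<s<2$. After dividing the payoff by $\eta$, we also assume $\eta=1$.

### 4.1 LOCAL SIZE OF THE FIELD

Put $r_j=2^{-j}$ and $\sigma_j=2^{-js}$. Sums over scales start at $j=10$, and balls are closed unless stated otherwise. With $\mathbf e$ a fixed coordinate vector, define
$$\delta_j^xf(x,y)=\sigma_j^{-1}\big[f(x+r_j\mathbf e,y)+f(x-r_j\mathbf e,y)-2f(x,y)\big],$$
and define $\delta_j^y$ in the same way. Set
$$S_j(f;z)=\sup_{|z'-z|\le r_j}\max\big(|\delta^x_jf(z')|,|\delta^y_jf(z')|\big),\qquad O_j(f;z)=\sigma_j^{-1}\sup_{|z'-z|\le2r_j}|f(z')-f(z)|.$$
Note that $S_j\le4O_j$.

**Lemma 4 (Typical scales).** *We have $\mathbb E\sup_z\sum_{j\le k}S_j(\ell;z)^2\le Ck$. If $s<1$, then almost surely $\sup_z\sum_{j\le k}O_j(G;z)^2\le Ck$ for all large $k$.*

For a sequence of events $(E_j)$, define its *density* by
$$\mathcal D(E_j)=\limsup_{k\to\infty}\frac1k\sum_{j\le k}\mathbb P(E_j).$$
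A statement indexed by $j$ holds *off density $\varepsilon$* if the events where it fails have density at most $\varepsilon$. By Lemma 4, any random probability measure $\pi$ satisfies
$$\mathcal D\Big(\int S_j(\ell;z)^2\,d\pi(z)>L\Big)\le C/L.\tag{1}$$
Shifting the index $j$ by a constant does not change a density. The events used below are measurable after completion, and atoms are enumerated measurably.

### 4.2 LOCAL PERTURBATIONS

For $h\in\mathcal H$, let $\xi(h)$ be the Wiener integral of $h$ against $G$. The Cameron–Martin theorem [3] gives, for every Borel set $F$ of payoffs,
$$\mathbb P\big(\ell+h\in F,\ \xi(h)\le L\big)\le e^{L+\|h\|_{\mathcal H}^2/2}\,\mathbb P(\ell\in F).\tag{2}$$

Partition $\mathbb T^D$ into dyadic cubes of side $2^{-j-D}$. Let $\bar z_j(z)$ be the center of the cube containing $z$, so that $|z-\bar z_j(z)|\le r_j/2$.

**Lemma 5 (Cost of a bump).** *Fix $\psi\in C_c^\infty(\mathbb R^D)$, and use only scales $n$ at which the rescaled support fits in the torus.*

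*(i) For arbitrary centers $z_n$,*
$$\Big\|\sum_nc_n\sigma_n\psi(2^n(\cdot-z_n))\Big\|^2_{\mathcal H}\le C_\psi\sum_nc_n^2.$$

*(ii) Let $h_{j,\bar z}=\sigma_j\sum_{n\in J_j}\psi(2^n(\cdot-\bar z))$, where the $J_j$ are deterministic sets of scales $n\le j$. Then $\|h_{j,\bar z}\|_{\mathcal H}\le C_\psi$. For every random point $z$,*
$$\mathcal D\big(|\xi(h_{j,\bar z_j(z)})|>L\big)\le C_\psi/L^2.$$

Thus a bump of height $\sigma_j$ and width $r_j$ has bounded cost. For $s<2$, Lemma 4 shows that it also competes with the natural second differences of the payoff. This is where the threshold comes from.

**Lemma 6 (Decoupling).** *Given finitely many disjoint open balls $B_p\subset\mathbb T^D$, there are independent copies $G_p$ of $G$, on an enlarged probability space, such that $G-G_p$ is smooth on $B_p$.*

## 5 AN ATOM AGAINST AN ATOMLESS STRATEGY

In this section $0<s<1$. Suppose Player 1 has an atom at $x_1$. Player 2 then favors points $y$ where the noise at $(x_1,y)$ is high. The noise at a nearby point $(x,y)$ is only partly correlated with it, so it is lower on average. If Player 2 averages over a continuum of such points, $V$ develops an upward spike at $x_1$. Proofs are in Appendix B.

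**Proposition 7 (Spike).** *Let $0<s<1$. Almost surely the following holds for every probability measure $\mu$, every atom $x_1$ of $\mu$, and every atomless probability measure $\gamma$ supported on $\arg\max\ell(\mu,\cdot)$. With $\Delta_j=\int\delta_j^x\ell(x_1,y)\,d\gamma(y)$,*
$$\frac1k\sum_{j\le k}(\Delta_j)_+\to0\qquad\text{and}\qquad\limsup_{k\to\infty}\frac1k\sum_{j\le k}\Delta_j<0.$$

For a function $f$ on $\mathcal Y$, write
$$o_j(f;y)=\sigma_j^{-1}\sup_{|w|\le r_j}|f(y+w)-f(y)|,\qquad o_j^+(f;y)=\sigma_j^{-1}\sup_{|w|\le r_j}\big(f(y+w)-f(y)\big).$$
The first step shows that only the atoms of $\mu$ matter near a $\gamma$-typical point.

**Lemma 8 (Averaging).** *Almost surely, for all atomless probability measures $\alpha$ on $\mathcal X$ and $\gamma$ on $\mathcal Y$,*
$$\frac1k\int\sum_{j\le k}o_j\big(G(\alpha,\cdot);y\big)^2d\gamma(y)\to0.$$

The second step describes the approximate maximizers of a potential generated by finitely many atoms.

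**Lemma 9 (Approximate maximizers).** *For every $a_*>0$ there are $\vartheta,c_0>0$ with the following property. For each $\tau>0$ and all sufficiently small $\varepsilon>0$, the statement below holds almost surely.*

*Take any $n$, distinct points $x_1,\dots,x_n$, and weights $a_i\ge0$ with $\sum_i a_i\le1$ and $a_1\ge a_*$. Put*
$$U_a=\sum_ia_iG(x_i,\cdot),\qquad T_j(y)=\delta_j^xG(x_1,y)-\vartheta\,\delta_j^yU_a(y).$$
*For a set $I$ of scales $j\le k$, let $E_{k,I}$ be the set of $y$ such that*
$$\sum_{j\le k}o_j^+(U_a;y)^2\le\varepsilon^2k\tag{3}$$
*and at least one of the following inequalities holds:*
$$\sum_{j\in I}T_j(y)\ge\tau k,\qquad\sum_{j\le k}|\delta_j^yU_a(y)|\le c_0k.\tag{4}$$
*Then $\max_I\gamma(E_{k,I})\to0$ for every atomless probability measure $\gamma$.*

A given grid point is an approximate maximizer with probability roughly the reciprocal of the number of grid points. Any additional exponential cost therefore makes the existence of such a point unlikely. The freedom to choose the $x_i$ may create finitely many exceptions, but an atomless measure ignores them.

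## 6 AN ATOM AGAINST AN ATOM

Let $(x_i,a_i)$ and $(y_l,b_l)$ be the atoms of $\mu$ and $\nu$ with their masses, in order of decreasing mass. Define the event
$$\Omega_1=\begin{cases}\{\mu\text{ and }\nu\text{ each have an atom}\},&0<s<1,\\ \{\mu\text{ and }\nu\text{ are both purely atomic}\},&1\le s<2.\end{cases}$$

**Proposition 10.** *We have $\mathbb P(\Omega_1)=0$.*

For a measure $\rho$ on a torus, put
$$\mathrm{Split}_j(\rho)=\sup_y\Big[\rho(B(y,64r_j))-\max_{y'\in B(y,64r_j)}\rho(\{y'\})\Big].$$
For each fixed $\rho$, this tends to zero. Indeed, a small ball contains at most one atom heavier than $\varepsilon$, and the rest of its mass is at most $2\varepsilon$.

We will show that a local perturbation of bounded cost splits an atom at scale $r_j$. If $\Omega_1$ had positive probability, splitting would then have positive density in the unperturbed game, which is impossible. The difficulty is that the opponent could respond by cancelling the perturbation. The next three lemmas control that response. Proofs are in Appendix C.

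**Lemma 11 (Localization).** *Fix indices $i,l$ and numbers $a_*,\varepsilon>0$. There is $\theta>0$ such that, off density $\varepsilon$, the following holds. If $a_i,b_l\ge a_*$, then all $\theta\sigma_j$-optimal strategies satisfy*
$$\mu'(B(x_i,3r_j))\ge a_i-\varepsilon,\qquad\nu'(B(y_l,3r_j))\ge b_l-\varepsilon.$$

Write $\bar z_j=(\bar x_j,\bar y_j)=\bar z_j(x_1,y_1)$. Localization allows us to recover $\bar z_j$ from the perturbed game, up to boundedly many choices. This gives a version of (2) for perturbations centered at the atom.

**Lemma 12 (Transfer).** *Fix $\psi\in C_c^\infty(\mathbb R^D)$, and let $h_j=\sigma_j\psi(2^j(\cdot-\bar z_j))$. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for any Borel sets $F_j$ of payoffs,*
$$\mathcal D(\ell\in F_j)\le\varepsilon'\quad\Longrightarrow\quad\mathcal D(\Omega_1,\ \ell+h_j\in F_j)\le\varepsilon.$$

Fix a smooth, radially nonincreasing cutoff $\chi$, equal to $1$ on $|u|\le1$ and to $0$ on $|u|\ge2$. Put $\varphi(u)=\chi(u/32)-\chi(u/4)$. This function is supported in $4\le|u|\le64$ and equals $1$ on $8\le|u|\le32$. Write $\varphi_j(x)=\varphi(2^j(x-\bar x_j))$, and use the same notation in $y$.

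**Lemma 13 (Mobility).** *For every $\varepsilon>0$ there are $L,m>0$ such that, on $\Omega_1$ and off density $\varepsilon$, there exist $L\sigma_j$-optimal strategies $\mu^1,\nu^1$ with*
$$\mu^1(\varphi_j)\ge m,\qquad\nu^1(\varphi_j)\ge m.$$

Each player can therefore move some mass away from the atom at cost $O(\sigma_j)$. Inserting a small game of matching-pennies type then forces a split, which proves Proposition 10.

One more fact is needed for part (b).

**Lemma 14.** *Let $s\ge1$. Almost surely, $\ell(\mu',\cdot)$ has finitely many maximizers for every finitely supported $\mu'$.*

*Proof of Theorem 1(a) and (b).* Exchanging the players gives a random game of the same type, so all statements above have symmetric versions.

Let $s<1$. Suppose $\mu$ has an atom $x_1$ and $\nu$ is atomless. Proposition 7, with $\gamma=\nu$, gives $\delta_j^xV(x_1)<0$ for some $j$. This contradicts the minimality of $x_1$. Hence either both strategies have atoms or neither does. Proposition 10 excludes the first case.

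Let $1\le s<2$. Proposition 10 shows that the strategies are not both purely atomic. If one had finite support, then so would the other by Lemma 14, a contradiction. □

## 7 SMOOTH PAYOFFS

For $s>2$ the field belongs to $C^2$, and sparse equilibria are stable in that norm.

*Proof of Theorem 1(c).* Suppose $\ell_*\in C^2$ has a unique MNE, and that it is sparse and non-degenerate. If $\ell_n\to\ell_*$ in $C^2$, then any equilibria $(\mu_n,\nu_n)$ converge weakly to that MNE. Their potentials therefore converge in $C^2$.

For large $n$, the potential $V_n$ is strongly convex on a small ball around each limiting atom, and it has no minimizer outside the interiors of these balls. Also, $\mu_n$ charges every ball. Each ball thus contains exactly one minimizer, which is non-degenerate and belongs to the support. The same applies to Player 2. Hence every payoff in some $C^2$ neighborhood of $\ell_*$ has only sparse, non-degenerate equilibria.

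Taking $\ell_*=\ell_0$ proves the claim as $\eta\to0$. For the first claim, take
$$\ell_*(x,y)=\sum_i(1-\cos2\pi x_i)-\sum_i(1-\cos2\pi y_i).$$
The law of $\ell$ charges every open subset of $C^2$, because $\mathcal H$ is dense in $C^2$ [3]. □

## 8 DISCUSSION AND CONCLUSION

For Matérn payoffs below smoothness two, the sparse regime of [15, 18] has probability zero. Below smoothness one, the equilibrium has no atoms at all. The reduction in [15] remains exact for these games, but the resulting potentials are very different from unconditioned Gaussian samples. An instance-wise theory for random Hölder games must account for this difference.

Several questions remain. We do not settle $s=2$, and for $s>2$ we do not know whether sparsity has probability one. We expect both strategies to be atomless for $1\le s<2$, but Section 5 uses $s<1$. Our arguments give no positive lower bound on the Hausdorff dimension of the supports. Finally, the duality gap of the QRE in these games is undetermined beyond the general Hölder upper bound of [15].

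## References

[1] F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

[2] J. Berg and A. Engel. Matrix games, mixed strategies, and statistical mechanics. *Physical Review Letters*, 81, 1998.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2020.

[5] F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games and Economic Behavior*, 104, 2017.

[6] R. M. Burton and M. Keane. Density and uniqueness in percolation. *Comm. Math. Phys.*, 121, 1989.

[7] R. Cosson and L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.

[8] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020.

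[9] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.*, 3, 1952.

[10] I. L. Glicksberg and O. Gross. Notes on games over the square. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[11] J. Jonasson. On the optimal strategy in a random game. *Electronic Communications in Probability*, 9, 2004.

[12] S. Karlin. *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. 2. Addison-Wesley, 1959.

[13] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

[14] G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*, 205, 1999.

[15] K. Nguyen, V. Iverson, S. Wijetunga, W. Chang, and G. Wang. Tight and near-tight rates of approximation of mixed Nash equilibria by entropy regularization in continuous games. *UAI*, PMLR 337:4855–4872, 2026.

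[16] V. Picheny, M. Binois, and A. Habbal. A Bayesian optimization approach to find Nash equilibria. *Journal of Global Optimization*, 73, 2019.

[17] N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Separable and low-rank continuous games. *International Journal of Game Theory*, 37, 2008.

[18] G. Wang and L. Chizat. An exponentially converging particle method for the mixed Nash equilibrium of continuous games. *Open Journal of Mathematical Optimization*, 6, 2025.

[19] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.

## A PROOFS FOR TYPICAL SCALES (SECTION 4)

*Proof of Lemma 3.* Let $f\ne0$ be a smooth function of $x$ alone. Write $\ell=\ell^\perp+\zeta f$, where $\zeta$ is a non-degenerate Gaussian variable independent of $\ell^\perp$. The value of $\ell^\perp+uf$ is concave in $u$, and $\mu(f)$ is a supergradient for every optimal $\mu$. A concave function is differentiable almost everywhere. So, almost surely, all optimal $\mu$ agree on $f$.

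Apply this to a countable dense set of functions, and argue symmetrically for Player 2. The last assertion follows from weak compactness. □

*Proof of Lemma 4.* Let $N_j$ denote $S_j$, or $O_j$ when $s<1$, with its window enlarged by any fixed factor. We claim that
$$\mathbb E\,N_j(G;z)^2\le C,\qquad\sum_j\sup_zN_j(h;z)^2\le C\|h\|_{\mathcal H}^2.\tag{5}$$

The Fourier series of $\Gamma$ bounds the variance of $\delta_j^xG$ by
$$C\sigma_j^{-2}\sum_n(1+|n|)^{-2s-D}\min(1,r_j|n|)^4\le C.$$
The same computation bounds the increment variance of $u\mapsto\delta^x_jG(z+r_ju)$ by $C|u-u'|^{\min(s,1)}$ on a bounded window. For $s<1$, the field $\sigma_j^{-1}(G(z+r_ju)-G(z))$ has increment variance at most $C|u-u'|^{2s}$. Dudley's entropy bound gives the first part of (5).

Let $P_i$ be the projection onto the $i$-th dyadic block of frequencies. Bernstein's inequality gives
$$\|\nabla^pP_ih\|_\infty\le C2^{i(p-s)}\|P_ih\|_{\mathcal H}.$$
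Take $p=2$ for $S_j$ and $p=1$ for $O_j$. Then
$$N_j(h;z)\le C\sum_i\min\big(1,2^{p(i-j)}\big)2^{(j-i)s}\|P_ih\|_{\mathcal H}.$$
Since $0<s<p$, Young's convolution inequality gives the second part of (5).

By (5) and Gaussian concentration [3], for fixed $z$,
$$\mathbb P\Big(\big(\textstyle\sum_{j\le k}N_j(G;z)^2\big)^{1/2}>(C+u)\sqrt k\Big)\le e^{-cu^2k}.$$
Take a union bound over an $r_k$-net, which has $O(2^{Dk})$ points. The enlarged windows control all other points. Integrating the tail gives the first assertion, since $\ell_0$ contributes $O(1)$. Borel–Cantelli gives the second. □

*Proof of Lemma 5.* Fix an integer $p>t$. The $L^2$ bounds for a rescaled bump and its $p$-th derivatives give
$$\big\|P_i\,\sigma_n\psi(2^n(\cdot-z_n))\big\|_{\mathcal H}\le C_\psi\min\big(2^{-(n-i)t},\,2^{-(i-n)(p-t)}\big).$$
Young's inequality proves (i).

For (ii), group the terms of $\sum_jc_jh_{j,\bar z_j(z)}$ according to $q=j-n$, and use $\sigma_j=2^{-qs}\sigma_n$. By (i), the norm of this sum is at most $C_\psi\sum_{q\ge0}2^{-qs}\|c\|_2$. This bounds $\|h_{j,\bar z}\|_{\mathcal H}$. It also shows that, for fixed $z$, the Gaussian vector $(\xi(h_{j,\bar z_j(z)}))_{j\le k}$ has covariance at most $C_\psi\,\mathrm{Id}$.

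The cubes are nested, so there are only $O(2^{Dk})$ such vectors. Concentration gives $\mathbb E\sup_z\sum_{j\le k}\xi(h_{j,\bar z_j(z)})^2\le C_\psi k$. Conclude by Markov's inequality. □

*Proof of Lemma 6.* Write $G=g*W$, where $W$ is white noise and $g$ has Fourier coefficients $(\kappa^2+4\pi^2|n|^2)^{-t/2}$. This Bessel kernel is smooth away from the origin. Let $W_p$ equal $W$ on $B_p$, and complete it by fresh independent white noise outside $B_p$. The fields $G_p=g*W_p$ have the required properties. □

## B PROOFS FOR THE SPIKE (SECTION 5)

We use Lemma 6 in the following way. If the $x_i$ are distinct and the $y_l$ are distinct, then the finitely many points $(x_i,y_l)$ lie in disjoint rational balls. There are countably many such families of balls. We may therefore replace $G$ near $(x_i,y_l)$ by independent copies $G_{il}$, simultaneously for all locations.

This replacement changes each of $o_j$, $o_j^+$, $\delta_j^x$ and $\delta^y_j$ by $O(2^{-j(1-s)})$. The implied constant is finite and may depend on the sample and the points. The errors are summable, so they do not affect averages over scales.

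### B.1 PROOF OF LEMMA 8

Fix $M$. For independent copies $G_{il}$, with $i,l\le M$, put
$$Q_k^2=\sum_{l\le M}\sum_{j\le k}o_j\Big(\frac1M\sum_{i\le M}G_{il}(x_i,\cdot);\,y_l\Big)^2.$$
For fixed $x_i$, the fields $M^{-1/2}\sum_iG_{il}(x_i,\cdot)$ are independent copies of $G(0,\cdot)$. By (5), the variable $\sqrt M\,Q_k$ has mean at most $C\sqrt{Mk}$ and is $C$-Lipschitz in the Cameron–Martin norm.

Take a union bound over configurations of the points $x_i,y_l$ on a grid of mesh $4^{-k}$. There are $O(4^{DMk})$ such configurations. Almost surely, $Q_k^2\le Ck$ for all of them once $k$ is large, with $C$ independent of $M$. Hölder continuity with an exponent in $(s/2,s)$ extends the bound to all configurations.

Now define $Q_k$ with $G$ in place of $G_{il}$. By decoupling, $\limsup_k Q_k^2/k\le C$ whenever the $x_i$ are distinct and the $y_l$ are distinct. Atomless measures produce such configurations almost surely. Since $o_j$ is a seminorm, Jensen's inequality gives
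$$M\int\sum_{j\le k}o_j(G(\alpha,\cdot);y)^2d\gamma\le\int Q_k^2\,d\alpha^{\otimes M}d\gamma^{\otimes M}.$$
By Lemma 4, $Q_k^2/k$ is uniformly bounded. The reverse Fatou lemma bounds the upper limit in Lemma 8 by $C/M$. Let $M\to\infty$. □

### B.2 PROOF OF LEMMA 9

For Steps 1–3, fix $n$, the points $x_i$, the set $I$, and weights with $a_1\ge a_*/2$. Define $U_a$ and $T_j$ using independent copies $G_i$ in place of $G$ at the points $x_i$. All constants in these steps are independent of $n$.

Let $Y_k$ be a grid of mesh comparable to $2^{-(1+\varepsilon)k}$, where $\varepsilon<1$. We show that
$$\mathbb P\big(\text{some }y\in Y_k\text{ satisfies (3) and (4) with parameters }2\varepsilon,\ \tau/2,\ 2c_0\big)\le e^{-c_1k}\tag{6}$$
for large $k$, with $c_1>0$.

**Step 1. The sign of a covariance.** Let $p_u$ denote the heat kernel on a torus. Then
$$\Gamma(x,y)=c_t\int_0^\infty u^{t-1}e^{-\kappa^2u}p_u(x)p_u(y)\,du.$$
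Consequently
$$\sigma_j\operatorname{Cov}\big(\delta_j^xG(0,0),\,G(0,w)-G(0,0)\big)=2c_t\int_0^\infty u^{t-1}e^{-\kappa^2u}\big(p_u(0)-p_u(r_j\mathbf e)\big)\big(p_u(0)-p_u(w)\big)du.$$
The integrand is nonnegative. Put $\rho=\min(r_j,|w|)$. Restricting $u$ to $[c\rho^2,2c\rho^2]$, for a small constant $c$, bounds the integral below by a constant times $\rho^{2s}$.

On the other hand,
$$\sigma_j\operatorname{Cov}\big(\delta_j^yG(0,0),\,G(0,w)-G(0,0)\big)=2\sum_{n}\hat\Gamma(n)\big(1-\cos2\pi r_jn_y\cdot\mathbf e\big)\big(1-\cos2\pi n_y\cdot w\big)\le C\rho^{2s}.$$
The last bound uses $s<1$. Since $a_1\ge a_*/2$ and $\sum_i a_i^2\le1$, we can choose $\vartheta\in(0,1]$, depending on $a_*$, so that
$$\operatorname{Cov}\big(T_j(y),\,U_a(y+w)-U_a(y)\big)\ge0\qquad\text{for all }j,y,w.\tag{7}$$

**Step 2. The first alternative in (4).** Suppose (3) holds with $2\varepsilon$. Put $m_j=\lfloor o_j^+(U_a;y)/\sqrt\varepsilon\rfloor$ and $e_j=\sqrt\varepsilon\,(m_j+1)$. Then
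$$\sum_jm_j\le4\varepsilon k,\qquad\sum_je_j^2\le10\varepsilon k.$$
There are at most $\binom{k+\lfloor4\varepsilon k\rfloor}{k}$ such sequences. Fix one, and let
$$K(y)=\{o_j^+(U_a;y)<e_j\text{ for all }j\le k\}.$$

Put $T=\sum_{j\in I}T_j(y)$. By (5), $\operatorname{Var}T\le Ck$. Tilting the law by $e^{\lambda T}$, with $\lambda>0$, adds $\lambda$ times the covariance with $T$ to every increment of $U_a$ from $y$. By (7), this can only decrease the probability of $K(y)$. Thus
$$\mathbb E\big[e^{\lambda T}\mathbf 1_{K(y)}\big]\le e^{C\lambda^2k}\,\mathbb P(K(y)).$$
Optimizing in $\lambda$ gives
$$\mathbb P\big(K(y),\ T\ge\tau k/2\big)\le e^{-c\tau^2k}\,\mathbb P(K(y)).\tag{8}$$

Next, add to $G_1$ the function
$$f(x,y')=a_1^{-1}\sum_{j\le k}e_j\sigma_j\,\chi\big(2^{j+2}(x-x_1)\big)\chi\big(2^{j+2}(y'-y)\big),$$
where $\chi$ is the cutoff of Section 6. Lemma 5 gives $\|f\|^2_{\mathcal H}\le C\varepsilon k/a_*^2$. For $r_{j+1}\le|w|\le r_j$, this shift decreases $U_a(y+w)-U_a(y)$ by at least $e_j\sigma_j$. It therefore maps $K(y)$ into
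$$K^0(y)=\{U_a(y+w)<U_a(y)\text{ whenever }r_k\le|w|\le r_{10}\}.$$
The Cameron–Martin formula and Hölder's inequality give
$$\mathbb P(K(y))\le\mathbb P(K^0(y))^{1-\sqrt\varepsilon}\exp\big(\|f\|_{\mathcal H}^2/(2\sqrt\varepsilon)\big).\tag{9}$$

Two points for which $K^0$ occurs are at distance less than $r_k$ or greater than $r_{10}$. Hence $\sum_{y\in Y_k}\mathbb P(K^0(y))\le C2^{\varepsilon d_yk}$. By Hölder's inequality again,
$$\sum_{y\in Y_k}\mathbb P(K^0(y))^{1-\sqrt\varepsilon}\le C|Y_k|^{\sqrt\varepsilon}\,2^{\varepsilon d_yk}.$$
Sum (8) and (9) over $y$ and over the sequences. The total is at most $C\exp(-c\tau^2k+\omega(\varepsilon)k)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. This is exponentially small for small $\varepsilon$.

**Step 3. The second alternative in (4).** Add to $G_1$ a bump of height $\sigma_j$ and radius $r_j/4$, centered at $(x_1,y+r_j\mathbf e)$. It has bounded Cameron–Martin norm. It changes $\delta_j^yU_a(y)$ by $a_1$, and leaves $\delta_{j'}^yU_a(y)$ unchanged for $j'\ne j$.

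Each coordinate of $(\delta_j^yU_a(y))_{j\le k}$ therefore has conditional variance at least $ca_*^2$ given the others. This vector has dimension $k'=k-9$ and density at most $(C/a_*)^{k'}$. The $\ell^1$ ball of radius $2c_0k$ has volume $(4c_0k)^{k'}/k'!$. So the second alternative has probability at most $(Cc_0/a_*)^{k'}$ at each $y$, for large $k$.

Choose $c_0$, depending on $a_*$, so that this bound is summed over $|Y_k|\le C4^{d_yk}$ points to at most $Ce^{-k}$. This completes the proof of (6).

**Step 4. Uniformity in the atoms.** Take $M$ independent families $(G_{il})_{i\le n}$, indexed by $l\le M$. For fixed $(x_i,a_i)_i$ and $I$, the event in (6) occurs for all $M$ families with probability at most $e^{-c_1Mk}$.

Restrict $(x_i,a_i)_i$ to a grid of mesh $2^{-(1+\varepsilon)k}$. Together with $I$, this leaves at most $e^{C_nk}$ choices. Choose $M>C_n/c_1$. By Borel–Cantelli, almost surely, no such choice works for all $M$ families once $k$ is large.

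Choose $s'\in(s/(1+\varepsilon),s)$. Rounding the points and weights to these grids changes each normalized quantity at a scale $j\le k$ by $O(2^{ks-(1+\varepsilon)ks'})=o(1)$. The factors of two in (6) absorb this error and the decoupling error.

We conclude the following for the original field. Almost surely, for all admissible atoms and all distinct $y_1,\dots,y_M$, no set $E_{k,I}$ contains every $y_l$ once $k$ is large. If $\gamma$ is atomless, dominated convergence gives
$$\max_I\gamma(E_{k,I})^M\le\gamma^{\otimes M}\big\{\exists I:\ y_1,\dots,y_M\in E_{k,I}\big\}\to0.\qquad\square$$

### B.3 PROOF OF PROPOSITION 7

We use countable sets of parameters, so the preceding lemmas hold simultaneously. The function $\ell_0$ contributes $O(1)$ to all sums over scales and can be ignored there.

Enumerate the atoms of $\mu$, starting with $x_1$. Choose $a_*\le a_1$, then $\tau>0$, and then a small $\varepsilon$ as in Lemma 9. Let $U=\ell(\mu,\cdot)$, and let $U_a$ be the contribution of $G$ from the first $n$ atoms.

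Apply Lemma 4 to the remaining atoms and Lemma 8 to the atomless part of $\mu$. If $n$ is large enough, then for all large $k$,
$$\int\sum_{j\le k}o_j(U-U_a;y)^2d\gamma\le\varepsilon^3k.$$
At a maximizer of $U$, we have $o_j^+(U_a;y)\le o_j(U-U_a;y)$. Thus (3) holds outside a set of $\gamma$-measure at most $\varepsilon$.

Lemma 4 bounds $\sum_{j\le k}(|T_j|+|\delta_j^yU_a|)$ by $Ck$ everywhere, with $C$ independent of $n$. Put $\Theta_j=\int\delta_j^yU_a\,d\gamma$, and take $I=\{j\le k:\int T_j\,d\gamma>0\}$. Lemma 9 gives
$$\sum_{j\le k}(\Delta_j-\vartheta\Theta_j)_+\le(\tau+C\varepsilon+o(1))k.\tag{10}$$

Since $\delta_j^yU_a\le2o_j^+(U_a;\cdot)$, condition (3) and Cauchy–Schwarz give
$$\sum_{j\le k}\int(\delta_j^yU_a)_+\,d\gamma\le C\varepsilon k.\tag{11}$$
Equations (10) and (11) bound $\sum_{j\le k}(\Delta_j)_+$ by $(\tau+C\varepsilon+o(1))k$. Since $\tau$ and $\varepsilon$ are arbitrarily small, the first assertion follows.

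Lemma 9 also gives $\sum_{j\le k}\int|\delta_j^yU_a|\,d\gamma\ge c_0(1-\varepsilon-o(1))k$. With (11), this implies $\sum_{j\le k}\Theta_j\le(-c_0+C\varepsilon+o(1))k$. Substituting into (10),
$$\limsup_k\frac1k\sum_{j\le k}\Delta_j\le\tau+C\varepsilon-\vartheta c_0.$$
The right side is negative for small $\tau$ and $\varepsilon$. □

## C PROOFS FOR PAIRS OF ATOMS (SECTION 6)

Let $(\mu',\nu')$ be an MNE of $\ell+h$. Both strategies are $2\|h\|_\infty$-optimal for $\ell$. If $\mu''$ is $\theta_1$-optimal and $\nu''$ is $\theta_2$-optimal for $\ell$, the saddle inequality $(\ell+h)(\mu',\nu'')\le(\ell+h)(\mu'',\nu')$ gives
$$h(\mu',\nu'')-h(\mu'',\nu')\le\theta_1+\theta_2.\tag{12}$$

Each perturbation below is selected from a countable family of deterministic elements of $\mathcal H$. By Lemma 3 and the Cameron–Martin theorem, all the perturbed games have unique equilibria almost surely. Terms written $o(1)$ tend to zero in probability as $j\to\infty$.

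### C.1 PROOF OF LEMMA 11

We may assume $\varepsilon,a_*\le1$, and we work on the event $a_i,b_l\ge a_*$. By Lemma 3, there are deterministic integers $n_j<j$, tending to infinity slowly, with the following property. With probability tending to one, every $j\sigma_j$-optimal strategy is within Lévy–Prokhorov distance $2^{-n_j-2}$ of the optimal strategy.

For a cube center $\bar z=(\bar x,\bar y)$, write $\chi_n(x)=\chi(2^n(x-\bar x))$ and $\chi_n(y)=\chi(2^n(y-\bar y))$. Define
$$\Lambda=\sum_{n=n_j+1}^j\big[\chi_{n-1}(x)\chi_n(y)-\chi_n(x)\chi_{n-1}(y)\big],\qquad h=\sigma_j\Lambda,\qquad e=\chi_{n_j}-\chi_j.$$
The function $h$ has the form in Lemma 5(ii). The function $e$ measures mass that has moved away from the center.

Each summand equals
$$(\chi_{n-1}-\chi_n)(x)\chi_n(y)-\chi_n(x)(\chi_{n-1}-\chi_n)(y).$$
Since $\chi_j\le\chi_n\le1$, we obtain $|\Lambda|\le1$ and, for any strategies,
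$$\mu'(e)\nu'(\chi_j)-\nu'(e)\ \le\ \Lambda(\mu',\nu')\ \le\ \mu'(e)-\mu'(\chi_j)\nu'(e).\tag{13}$$

When $\bar z=\bar z_j(x_i,y_l)$, we have $\mu(e)+\nu(e)=o(1)$. By the choice of $n_j$, all $j\sigma_j$-optimal strategies then satisfy
$$\mu'(\chi_j)\ge a_i-\mu'(e)-o(1),\qquad\nu'(\chi_j)\ge b_l-\nu'(e)-o(1).\tag{14}$$

Put $\varepsilon_1=\varepsilon a_*/16$. Let $A_{\bar z}$ be the set of payoffs with a unique MNE $(\mu',\nu')$ satisfying
$$\mu'(\chi_j),\ \nu'(\chi_j)\ge a_*/2,\qquad\mu'(e),\ \nu'(e)\le\varepsilon_1.$$
The supports of $\chi_j(x)\chi_j(y)$ have bounded overlap as $\bar z$ varies. A given payoff therefore belongs to at most $C/a_*^2$ of these sets.

**Step 1. Positive shifts keep the atoms in place.** Take $\bar z=\bar z_j(x_i,y_l)$ and $0<u\le1$. Let $(\mu',\nu')$ be the MNE of $\ell+uh$. Equation (12) gives $\Lambda(\mu',\nu)\le\Lambda(\mu,\nu')$. By (13),
$$b_l\,\mu'(e)+a_i\,\nu'(e)\le\mu(e)+\nu(e)=o(1).$$
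Together with (14), this shows that, for any fixed integer $M$, with probability tending to one,
$$\ell+ph/M\in A_{\bar z}\qquad\text{for }p=0,\dots,M.$$

**Step 2. A small negative shift usually does too.** For each deterministic $\bar z$, let
$$F_{\bar z}=\{f:\ f+ph/M\in A_{\bar z}\text{ for }p=0,\dots,M,\text{ and }f-h/M\notin A_{\bar z}\}.$$
The sets $F_{\bar z}+ph/M$, for $0\le p\le M$, are contained in $A_{\bar z}$. They are also disjoint. Indeed, if $f+ph/M=\tilde f+p'h/M$ with $f,\tilde f\in F_{\bar z}$ and $p>p'$, then
$$\tilde f-h/M=f+(p-p'-1)h/M\in A_{\bar z},$$
a contradiction.

Apply (2) to each shift $ph/M$, and sum over $p$ and $\bar z$. This gives
$$\sum_{\bar z}\mathbb P\big(\ell\in F_{\bar z},\ \xi(h_{j,\bar z})\le L\big)\le\frac{Ce^{L}}{Ma_*^2}.$$
Choose $L$ by Lemma 5(ii), and then choose $M$ large. Combining with Step 1, we obtain $\ell-h/M\in A_{\bar z}$ at $\bar z=\bar z_j(x_i,y_l)$, off density $\varepsilon$.

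**Step 3. Nearly optimal strategies.** Let $(\mu^-,\nu^-)$ be the MNE of $\ell-h/M$, and put $\theta=\varepsilon_1/M$. If $\nu''$ is $\theta\sigma_j$-optimal for $\ell$, equations (12) and (13) give
$$\frac{a_*}2\nu''(e)-\varepsilon_1\le-\Lambda(\mu^-,\nu'')\le M\theta-\Lambda(\mu,\nu^-)\le2\varepsilon_1.$$
Hence $\nu''(e)\le3\varepsilon/8$. Now use (14) and the fact that $\chi_j$ is supported in $B(y_l,3r_j)$. The argument for Player 1 is symmetric. □

### C.2 PROOF OF LEMMA 12

Choose $a_*$ so that $a_1,b_1\ge a_*$ on $\Omega_1$, except with probability $\varepsilon/4$. The equilibrium of $\ell+h_j$ is $2\|\psi\|_\infty\sigma_j$-optimal for $\ell$. For any $\theta>0$, this tolerance is at most $\theta\sigma_{j-p}$ for a sufficiently large fixed $p$.

Apply Lemma 11 at scale $j-p$. Off an additional density $\varepsilon/4$, the product of the perturbed strategies gives mass at least $a_*^2/4$ to $B(\bar z_j,Rr_j)$, for a constant $R$. Off a further density $\varepsilon/4$, Lemma 5 gives $\xi(h_j)\le L$.

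Let $A_{j,\bar z}$ be the set of payoffs with a unique MNE whose product measure gives mass at least $a_*^2/4$ to $B(\bar z,Rr_j)$. Each payoff belongs to boundedly many of these sets, uniformly in $j$. By (2),
$$\sum_{\bar z}\mathbb P\big(\ell+h_{j,\bar z}\in F_j\cap A_{j,\bar z},\ \xi(h_{j,\bar z})\le L\big)\le C'\sum_{\bar z}\mathbb P(\ell\in F_j\cap A_{j,\bar z})\le C''\,\mathbb P(\ell\in F_j).$$
Take $\varepsilon'=\varepsilon/(4C'')$. □

### C.3 PROOF OF LEMMA 13

By symmetry, it suffices to construct $\mu^1$. We discard boundedly many sets of density at most $\varepsilon$, which is enough after rescaling $\varepsilon$.

**Step 1. The perturbation.** Choose $a_*$ and $L_0$ so that, on $\Omega_1$ and off density $\varepsilon$,
$$a_1,b_1\ge a_*,\qquad\int S_{j-4}(\ell;x_1,y)\,d\nu(y)\le L_0.$$
This is possible by (1). Fix $K$ with $2^{-4s}Ka_*>2L_0+1$, and put
$$h_j(x,y)=-K\sigma_j\,\varphi_j(x)\,\chi\big(2^{j-2}(y-\bar y_j)\big).$$
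Let $(\mu',\nu')$ be the MNE of $\ell'=\ell+h_j$. Since $h_j\le0$, its value satisfies
$$v-K\sigma_j\mu'(\varphi_j)\le v'\le v.$$
It follows that both strategies are $K\sigma_j\mu'(\varphi_j)$-optimal for $\ell$. We will prove that $\mu'(\varphi_j)\ge m$ for a constant $m>0$. We can then take $\mu^1=\mu'$ and $L=K$.

**Step 2. Regularity of the perturbed game.** Take $\varepsilon'$ from Lemma 12 for this perturbation. By (1), choose $\varrho>0$ such that
$$\mathcal D\Big(\int S_{j-4}(\ell;z)^2\,d(\mu\otimes\nu)>\frac{a_*}{8\varrho}\Big)\le\frac{\varepsilon'}2.$$
Choose $0<\lambda<a_*/2$ such that
$$\mathbb P\Big(\sum_{l:\,b_l\le2\lambda}b_l>\varrho/2\Big)\le\min(\varepsilon,\varepsilon'/2).$$
Put $\zeta=\min(\lambda/4,\varrho\lambda/8)$.

By Lemma 12, the following properties hold for $\ell'$ on $\Omega_1$, off density $\varepsilon$.

1. Both $\mathrm{Split}_j(\mu')$ and $\mathrm{Split}_j(\nu')$ are at most $\zeta$.
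2. We have $\int S_{j-4}(\ell';z)^2\,d(\mu'\otimes\nu')\le a_*/(8\varrho)$.
3. If $s<1$, the atoms of $\nu'$ of mass at most $\lambda$ have total mass at most $\varrho$. In addition, every atom $x'$ of $\mu'$ of mass at least $a_*/2$ satisfies $\int\delta_{j-4}^x\ell'(x',y)\,d\nu'_c(y)\le1/2$, where $\nu'_c$ is the atomless part of $\nu'$.

Indeed, the corresponding statements for $\ell$ fail with total density at most $\varepsilon'$. For property 1 the density is zero, because $\mathrm{Split}_j\to0$. For the last assertion of property 3 it is zero by Proposition 7 and dominated convergence.

By property 2 and Cauchy–Schwarz, every atom $x'$ of $\mu'$ of mass at least $a_*/2$ satisfies
$$\Big|\int\delta_{j-4}^x\ell'(x',y)\,d\rho(y)\Big|\le\frac12\quad\text{for every measure }\rho\le\nu'\text{ of mass at most }\varrho.\tag{15}$$

**Step 3. Locating the atoms.** Let $\mathcal I=\{l:b_l>\lambda/2\}$, which has at most $2/\lambda$ elements. Apply Lemma 11 to the pairs $(1,l)$ with $l\le2/\lambda$, using mass threshold $\lambda/2$ and a sufficiently small tolerance. We obtain $m>0$ such that, off density $\varepsilon$, the inequality $\mu'(\varphi_j)<m$ implies
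$$\mu'(B(x_1,3r_j))\ge a_1-\zeta,\qquad\nu'(B(y_l,3r_j))\ge b_l-\zeta\quad(l\in\mathcal I).\tag{16}$$

Suppose $\mu'(\varphi_j)<m$. By property 1, the measure $\mu'$ has an atom $x'\in B(x_1,3r_j)$ of mass at least $a_*/2$. Likewise, $\nu'$ has an atom of mass at least $b_l-2\zeta$ in $B(y_l,3r_j)$ whenever $b_l>2\lambda$, and also when $l=1$.

Call an atom of $\nu'$ *heavy* if its mass exceeds $\lambda$. By Lemma 3, $\nu'$ converges weakly to $\nu$. For large $j$, all heavy atoms therefore lie in small disjoint neighborhoods of the $y_l$, $l\in\mathcal I$. These neighborhoods can be chosen to have $\nu'$-mass at most $b_l+\lambda/2\le2b_l$. By (16), each heavy atom in fact lies in one of the balls $B(y_l,3r_j)$.

**Step 4. The contradiction.** We estimate $\int\delta_{j-4}^x\ell'(x',y)\,d\nu'(y)$ in three parts.

The heavy atoms, integrated against $\ell$, contribute at most
$$\sum_{l\in\mathcal I}2b_l\,S_{j-4}(\ell;x_1,y_l)\le2L_0.$$

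Next, $\varphi_j(x')=0$ and $\varphi_j(x'\pm16r_j\mathbf e)=1$. Thus $\delta^x_{j-4}h_j(x',\cdot)$ is nonpositive, and equals $-2^{1-4s}K$ on $B(y_1,3r_j)$. That ball contains a heavy atom of mass at least $a_*/2$. The heavy atoms, integrated against $h_j$, contribute at most $-2^{-4s}Ka_*$.

The remainder of $\nu'$, integrated against $\ell'$, contributes at most $1$. For $s<1$, this follows from property 3 and (15). For $s\ge1$, the measure $\nu$ is purely atomic on $\Omega_1$. Off probability $\varepsilon$, Step 3 then bounds the mass of the remainder by $\varrho/2+2\zeta/(2\lambda)\le\varrho$, so (15) applies again.

The total is at most $2L_0+1-2^{-4s}Ka_*<0$. But $x'$ minimizes $\ell'(\cdot,\nu')$, so this second difference must be nonnegative. Hence $\mu'(\varphi_j)\ge m$ outside the discarded events. □

### C.4 PROOF OF PROPOSITION 10

Fix $\varepsilon>0$. Choose $a_*\le1$ so that $a_1,b_1\ge a_*$ on $\Omega_1$, except with probability $\varepsilon$. Take $L,m,\mu^1,\nu^1$ from Lemma 13. Choose $A$, and then $B>A/m$, such that
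$$\frac{mAa_*^2}8\ge L+2,\qquad\frac{A(L+2)}{Bm-A}\le\frac{a_*^2}8.$$
Define
$$H(u,w)=\varphi(u)\big(B\varphi(w)-A\chi(w)\big)+\chi(u/R)\chi(w),$$
and let $H_j=H(2^j(\cdot-\bar z_j))$. Let $(\mu',\nu')$ be the MNE of $\ell+\sigma_jH_j$.

The bound $\|H\|_\infty\le A+B+1$ does not depend on $R$. By Lemma 11 at a coarser scale $j-p$, we can therefore choose $R$ so that, off density $\varepsilon$,
$$\int\chi\big(2^j(x-\bar x_j)/R\big)\,d\mu'(x)\ge a_*/2.$$

Put
$$\alpha=\mu'(\varphi_j),\qquad q_0=\int\chi(2^j(y-\bar y_j))\,d\nu'(y),\qquad q_1=\nu'(\varphi_j).$$
Recall that $\mu(\varphi_j)$ and $\nu(\varphi_j)$ tend to zero. Apply (12) with $(\mu'',\nu'')$ equal to $(\mu,\nu^1)$, $(\mu,\nu)$ and $(\mu^1,\nu)$, in that order. We obtain
$$\alpha(Bm-A)\le L+1+o(1),$$
$$q_0\ge a_*^2/2-A\alpha-o(1),$$
$$\mu^1(\varphi_j)(Aq_0-Bq_1)\le L+1+A\alpha+o(1).$$

For large $j$, the first inequality gives $A\alpha\le a_*^2/8$. The second then gives $q_0\ge a_*^2/4$. The third gives
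$$Aq_0-Bq_1\le(L+2)/m\le Aa_*^2/8,$$
so $q_1\ge Aa_*^2/(8B)$.

The masses $q_0$ and $q_1$ come from disjoint subsets of $B(\bar y_j,64r_j)$. Hence, on $\Omega_1$ and off density $3\varepsilon$,
$$\mathrm{Split}_j(\nu')\ge c_2:=\min\big(a_*^2/4,\ Aa_*^2/(8B)\big)>0.$$

In the unperturbed game, the events $\{\mathrm{Split}_j(\nu)\ge c_2\}$ have density zero. By Lemma 12, the corresponding events for the perturbed game also have density zero on $\Omega_1$. It follows that $\mathbb P(\Omega_1)\le3\varepsilon$. Let $\varepsilon\to0$. □

### C.5 PROOF OF LEMMA 14

Fix $n$, an integer $M>3n(d_x+1)+1$, and disjoint closed rational balls $B_1,\dots,B_M\subset\mathcal Y$. For $x\in\mathcal X^n$ and a probability vector $a$, put
$$m_l(x,a)=\max_{y\in B_l}\sum_ia_i\ell(x_i,y).$$
Let $f_l(y)$ be smooth, equal to $1$ on $B_l$ and to $0$ on the other balls. Write
$$\ell=\ell^\perp+\sum_{l=2}^M\zeta_lf_l,$$
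where $(\zeta_l)$ is a non-degenerate Gaussian vector independent of $\ell^\perp$. Each $\zeta_l$ shifts $m_l$ by the same amount and leaves the other maxima unchanged. Uniformly in $(x,a)$,
$$\mathbb P\big(\max_l|m_l-m_1|\le\varepsilon\big)\le C\varepsilon^{M-1}.$$

Almost surely, the functions $m_l$ are $1/2$-Hölder in $(x,a)$. If they coincide somewhere, then for all small $\varepsilon$ they agree within $\varepsilon$ at a point of an $\varepsilon^3$-net. That net has $O(\varepsilon^{-3n(d_x+1)})$ points, so this event has probability zero.

There are countably many choices of $n$ and of the balls. Hence, almost surely, a strategy with $n$ atoms has fewer than $M$ best replies. □
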